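# The Least Goal Value of an Adaptive Submodular Utility for Group Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy algorithms for group identification are usually analyzed by exhibiting an adaptive submodular utility, and the resulting guarantee is logarithmic in the *goal value* of that utility. Modified Group GBS has goal value $1/(3\pi_{\min}^2)$, where $\pi_{\min}$ is the smallest prior probability. We determine how far any choice of utility can lower this. Suppose that the prior on $M$ objects is uniform, the largest group has size $s$, and all single-object queries are available. Then the least goal value is exactly

$$\frac{s(s+3)(M-s)(M+s+1)}{4(s+1)M}.$$

The utility that attains it extends to every prior and query set. In the worst case, the constant $3$ can therefore be raised asymptotically to $6\sqrt3$ and no further, and the exponent $2$ cannot be lowered. For every prior and grouping, again with single-object queries available, we determine the logarithm of the least goal value up to a constant factor. It can be linear in $M$. Finally, under unequal query costs, every adaptive submodular utility chosen independently of the queries and costs gives a greedy algorithm with worst-case ratio at least $\frac34\log_2M-O(\log\log M)$.

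## 1 Introduction

In diagnosis and active learning, an unknown object must be recognized from the answers to a few binary questions. The object $\theta$ is drawn from a set $\Theta$ of $M$ objects according to a prior $\Pi$. A query is a subset of $\Theta$, and its answer tells whether $\theta$ belongs to it. The aim is a decision tree of small expected cost. The standard greedy method, generalized binary search (GBS), asks the query whose answer is closest to a fair coin [1].

Often the objects are partitioned into groups, and only the group of $\theta$ is needed. This is *group identification*, also called equivalence class determination, and GBS can be very inefficient for it [2, 3]. Golovin, Krause and Ray [3] introduced the algorithm EC², and Bellala and Scott [4] introduced Modified Group GBS (Modified GGBS).

Both analyses use the framework of Golovin and Krause [5]. One designs an adaptive submodular utility that equals $S$ once the group is known and is at most $S-\eta$ before that. The guarantee then depends only on the goal value $S/\eta$. The value used in [3] is $1/\pi_{\min}^2$, and [4] lowers it to $1/(3\pi_{\min}^2)$. Both papers apply a bound of $1+\ln(S/\eta)$, whose proof was later found to be flawed [6]. The bounds that replaced it, such as $4(1+\ln(S/\eta))$ in [7], also grow with the goal value.

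Lower bounds on goal values are known in a different setting. Deshpande, Hellerstein and Kletenik [8] and Bach et al. [9] study utilities for Boolean function evaluation that are submodular for each realization separately. We borrow their idea of adding up marginal gains that submodularity forces to be large. Their bounds do not apply here, since adaptive submodularity constrains only expected gains under a prior. Zhuo and Nagarajan [10] remark that the framework should not be expected to beat $\ln(1/\pi_{\min})$ for object identification, citing the goal value of the usual utility. We know of no earlier lower bound that covers all adaptive submodular utilities for either problem.

In this paper, we optimize over all such utilities. Theorem 1 gives the exact least goal value under the uniform prior, together with a utility that attains it. Theorem 2 gives the order of its logarithm under every prior. The lower bounds in these two theorems assume that single-object queries are available, and they limit what a goal value can certify. Theorem 3 limits the performance of the greedy algorithms themselves, for unequal costs and utilities that do not depend on the query set.

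### 1.1 Notation

Let $\Theta=\{1,\dots,M\}$, with prior probabilities $\pi_i>0$, and write $\pi(V)=\sum_{i\in V}\pi_i$. Sums of other weights are written in the same way. The nonempty groups are $\Theta^1,\dots,\Theta^K$, with $K\ge2$. A set is *pure* if it lies within one group, and *mixed* otherwise. The empty set is pure. We write $V+i$ and $V-i$ for adding and removing one object.

The query set $Q$ is assumed to separate any two objects in different groups. The *point queries* are the sets $\{i\}$. For $Q_{\mathcal A}\subseteq Q$, let $V(Q_{\mathcal A},\theta)$ be the set of objects that answer all queries in $Q_{\mathcal A}$ as $\theta$ does. A query $q$ has cost $c(q)>0$. The expected cost of a tree $T$ is $c_{\rm avg}(T)$, and $T^*$ is a cheapest tree that identifies the group.

A function $f:2^Q\times\Theta\to[0,S]$ is an *admissible utility* with goal value $S/\eta$, where $\eta>0$, if:

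- $f(Q_{\mathcal A},\theta)=S$ when $V(Q_{\mathcal A},\theta)$ is pure, and $f(Q_{\mathcal A},\theta)\le S-\eta$ otherwise;
- $f$ is adaptive submodular and strongly adaptive monotone (see Appendix A).

No symmetry or efficient computability is required, and $f$ may be tailored to the whole problem.

## 2 An Optimal Utility

Measure mass in units of $\pi_{\min}$, and put

$$w_i=\frac{\pi_i}{\pi_{\min}},\qquad m=w(\Theta)=\frac1{\pi_{\min}},\qquad s=\max_k w(\Theta^k),\qquad \gamma=\frac{s(s+3)}{2(s+1)}.$$

For a set $V$, let $x_k=w(V\cap\Theta^k)$ and $X=\sum_kx_k$. Define

$$W(V)=\prod_{k}\Big(1-\frac{x_k}{s}\Big)\cdot\left[s(s+2)-\frac{s(s+3)}2\prod_k\Big(1-\frac{x_k}{s+3}\Big)\right],$$

$$F^\star(V)=\gamma\left[\frac{X(X+1)}2-\frac{s(s+1)}2+W(V)\right].\tag{1}$$

Let $r^\star(V)=F^\star(V)/X$ and $r^\star(\emptyset)=0$. The proposed utility is

$$f^\star(Q_{\mathcal A},\theta)=r^\star(\Theta)-r^\star(V(Q_{\mathcal A},\theta)).$$

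At a node reached by the objects in $V$, its greedy algorithm asks a query that maximizes

$$\frac{F^\star(V)-F^\star(V\cap q)-F^\star(V\setminus q)}{c(q)}.\tag{2}$$

Like the criterion of Modified GGBS, this takes $O(K)$ arithmetic operations once the group masses in the two children are known. With singleton groups, a uniform prior and unit costs, it makes the same choices as GBS.

**Theorem 1.** *Let*

$$G(m,s)=\frac{s(s+3)(m-s)(m+s+1)}{4(s+1)m}.$$

*(a) For every prior, grouping and query set, $f^\star$ is admissible with goal value $G(m,s)$.*

*(b) If the prior is uniform and $Q$ contains the point queries, then every admissible utility has goal value at least $G(M,s)$.*

*Proof.* In Appendix B. □

Thus, under the uniform prior, the least goal value depends on the grouping only through the size of the largest group. We always have

$$s(m-s)/4\le G(m,s)\le s(m-s).$$

So the goal value of $f^\star$ is linear in $m$ when the groups have bounded weight, whereas that of [4] is quadratic. By [7], the tree built with (2) costs at most $4(1+\ln G(m,s))\,c_{\rm avg}(T^*)$.

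**Corollary 1.** *Every group identification problem has an admissible utility with goal value at most*

$$\frac{1}{6\sqrt3\,\pi_{\min}^2}+O\!\left(\frac1{\pi_{\min}}\right).$$

*For every $M\ge3$, there is a two-group problem with uniform prior on which every admissible utility has goal value at least $M^2/(6\sqrt3)-O(M)$.*

*Proof.* Uniformly in $s$, we have $G(m,s)=s(m^2-s^2)/(4m)+O(m)$. The main term is largest at $s=m/\sqrt3$, where it equals $m^2/(6\sqrt3)$. For the lower bound, use the point queries and two groups, one of size $\lceil M/\sqrt3\rceil$. □

Consider the expression $2\ln(1/(\sqrt3\,\pi_{\min}))+1$ in [4]. As $\pi_{\min}\to0$, redesigning the utility lowers its worst-case value by $\ln(2\sqrt3)\approx1.24$, and by no more. In particular, no utility removes the leading factor $2$.

### 2.1 Arbitrary Priors

For a skewed prior, $\ln(1/\pi_{\min})$ can far exceed $\ln M$. We now identify the quantity that takes its place.

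Number the objects so that $\pi_1\le\dots\le\pi_M$. Let $\pi^\circ$ be the least value for which $\{i:\pi_i\le\pi^\circ\}$ is mixed, and put

$$\Lambda=\sum_{t:\ \pi_t>\pi^\circ}\frac{\pi_t}{\pi_1+\dots+\pi_t}.$$

Note that $\Lambda\le\min\{M,\ln(1/\pi^\circ)\}$.

**Theorem 2.** *Fix any prior and grouping.*

*(a) For every query set, there is an admissible utility with goal value at most $M^8e^{6\Lambda}$.*

*(b) If $Q$ contains the point queries, then every admissible utility has goal value at least $\frac12\max\{M-1,\,2^{\Lambda}\}$.*

*In particular, when $Q$ contains the point queries, the least value of $1+\ln(S/\eta)$ is $\Theta(\ln M+\Lambda)$, with absolute constants.*

*Proof.* In Appendix C. □

For example, let $\pi_t\propto2^t$, with the two lightest objects in different groups. Then $\Lambda\ge(M-2)/2$, so with point queries available every admissible utility has goal value $2^{\Omega(M)}$. A goal value then certifies no ratio better than $\Omega(M)$, although polynomial-time algorithms achieve $O(\log M)$ under every prior [11]. This proves the remark in [10], up to a constant factor, for such priors. Part (a) also shows its limits, since the least goal value stays bounded in terms of $M$ as $\pi_{\min}\to0$.

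### 2.2 Unequal Query Costs

A large goal value does not by itself make a greedy algorithm perform badly. The next result addresses performance directly.

Call a function $\phi(V,\theta)$ a *query-free utility* for a given prior and grouping if

$$f(Q_{\mathcal A},\theta)=\phi(V(Q_{\mathcal A},\theta),\theta)$$

is admissible for every query set. The function $\phi$ may depend arbitrarily on the prior and the groups. The utilities of EC² and Modified GGBS are query-free, as are those constructed in this paper.

**Theorem 3.** *Let $n\ge L\ge3$ be integers. Consider the uniform prior on $M=(L+1)n$ objects, in two groups of sizes $Ln$ and $n$. For every query-free utility, there is a set of at most $n$ queries, with costs in $[1,12]$, on which the greedy tree $\widehat T$ satisfies*

$$c_{\rm avg}(\widehat T)\ \ge\ \Big(\frac34-\frac2L\Big)\log_2\Big(\frac nL\Big)\,c_{\rm avg}(T^*)$$

*under any tie-breaking rule. For $L=\lceil\log_2n\rceil$, the ratio is at least $\frac34\log_2M-O(\log\log M)$.*

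*Proof.* In Appendix D. □

For object identification under the uniform prior, GBS has ratio at most $1+\ln M$, even with unequal costs [12]. Since $\frac34\log_2M\approx1.082\ln M$, no query-free utility extends that guarantee to groups. The theorem needs no complexity assumption.

### 2.3 Numerical Comparison

The table evaluates the formulas for $M=100$ equally likely objects, with point queries available.

| Size $s$ of the largest group | 1 | 5 | 20 | 57 | 90 | 99 |
|---|---|---|---|---|---|---|
| Goal value used in [4] | 3333.3 | 3333.3 | 3333.3 | 3333.3 | 3333.3 | 3333.3 |
| Least goal value $G(100,s)$ | 50.5 | 167.8 | 530.1 | 1001.5 | 439.2 | 50.5 |

## 3 Conclusions

We optimized the goal value over all adaptive submodular utilities for group identification with point queries available. The answer is exact under the uniform prior, and its logarithm is determined up to a constant factor under every prior. In the worst case, the goal value of Modified GGBS is asymptotically $2\sqrt3$ times the best possible. With unequal costs, no query-free utility gives a greedy ratio of $(1+o(1))\ln M$. We have not determined the exact least goal value for general priors, or whether Theorem 3 extends to utilities that depend on the query set.

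## Appendix A. Adaptive Submodularity and Residuals

We recall the definitions of [5]. A *history* $\psi$ consists of a set $Q_{\mathcal A}$ of queries, together with answers that have positive probability. The gain of a query $q\notin Q_{\mathcal A}$ is

$$\Delta(q\mid\psi)=\mathbb E\big[f(Q_{\mathcal A}\cup\{q\},\theta)-f(Q_{\mathcal A},\theta)\mid\psi\big].$$

The utility is *adaptive submodular* if extending a history never increases the gain of a query that is still unasked. It is *strongly adaptive monotone* if extending a history never decreases $\mathbb E[f(Q_{\mathcal A},\theta)\mid\psi]$. The greedy algorithm maximizes $\Delta(q\mid\psi)/c(q)$ until the group is known.

For an admissible utility that depends on $\theta$ only through the observed answers, [7, Theorem 1.5] bounds the greedy cost by $4(1+\ln(S/\eta))\,c_{\rm avg}(T^*)$. None of our three theorems relies on this bound.

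We work with functions of the set of remaining objects. Given $r:2^\Theta\to\mathbb R$, define

$$F(V)=\pi(V)\,r(V),\qquad g_i(V)=\frac{F(V)-F(V-i)}{\pi(V)}\quad(i\in V).$$

Rescaling $\pi$ does not change $g_i$. Call $r$ a *residual* if:

- **(R1)** $r=0$ on pure sets, and $r\ge1$ on mixed pairs;
- **(R2)** $g_i(U)\le g_i(V)$ whenever $i\in U\subseteq V$.

For a residual, $g_i(V)\ge g_i(\{i\})=0$, and hence $F\ge0$. Also, if $V$ contains an object $j$ outside the group of $i$, then

$$g_i(V)\ge g_i(\{i,j\})=r(\{i,j\})\ge1.\tag{3}$$

**Lemma 1.** *If $Q$ contains the point queries and $f$ is admissible, then there is a residual with $r(\Theta)\le S/\eta$.*

*Proof.* For nonempty $V$, let $Q_V$ consist of the point queries of the objects outside $V$. Let $\psi_V$ be the history in which all of them are answered negatively. This history leaves exactly the objects in $V$. Define

$$r(V)=\eta^{-1}\,\mathbb E[S-f(Q_V,\theta)\mid\theta\in V],\qquad r(\emptyset)=0.$$

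Then (R1) holds, and $r(\Theta)\le S/\eta$.

For $i\in V$, a positive answer to $\{i\}$ leaves a pure set, and a negative answer gives $\psi_{V-i}$. Therefore

$$\Delta(\{i\}\mid\psi_V)=\eta\left[r(V)-\frac{\pi(V-i)}{\pi(V)}r(V-i)\right]=\eta\,g_i(V).$$

If $i\in U\subseteq V$, then $\psi_U$ extends $\psi_V$ and does not include the query $\{i\}$. Adaptive submodularity now gives (R2). □

**Lemma 2.** *Let $r$ be a residual, and write $D_j(V)=F(V+j)-F(V)$. Suppose that $V$ is nonempty, $U\subseteq V$ and $j\notin V$. Take a chain $U=V_0\subset\dots\subset V_\ell=V$ with $V_t=V_{t-1}+i_t$. Then*

$$D_j(V)-D_j(U)\ \ge\ \pi_j\sum_{t=1}^{\ell}g_{i_t}(V_t)\ \ge\ \pi_j\,\frac{F(V)-F(U)}{\pi(V)}.$$

*Proof.* By (R2),

$$D_j(V_t)-D_j(V_{t-1})=\pi(V_t+j)\,g_{i_t}(V_t+j)-\pi(V_t)\,g_{i_t}(V_t)\ge\pi_j\,g_{i_t}(V_t).$$

Summing gives the first inequality. The second holds because $F(V)-F(U)=\sum_t\pi(V_t)g_{i_t}(V_t)$, the terms are nonnegative, and $\pi(V_t)\le\pi(V)$. □

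**Lemma 3.** *If $r$ is a residual, then $r$ is nondecreasing. For every query set, $f(Q_{\mathcal A},\theta)=r(\Theta)-r(V(Q_{\mathcal A},\theta))$ is admissible with $S=r(\Theta)$ and $\eta=1$.*

*Proof.* Lemma 2 with $U=\emptyset$ gives $F(V+j)-F(V)\ge\pi_jr(V)$. This is equivalent to $r(V+j)\ge r(V)$. Hence $f$ takes values in $[0,S]$ and is strongly adaptive monotone. Every mixed set contains a mixed pair, so $r\ge1$ on mixed sets.

At a history that leaves the set $V$, the gain of $q$ is $J_q(V)/\pi(V)$, where

$$J_q(V)=F(V)-F(V\cap q)-F(V\setminus q).\tag{4}$$

It remains to show that this gain does not decrease when an object $j$ is added to $V$. Since (4) is unchanged by complementing $q$, assume $j\in q$. Lemma 2 and $F\ge0$ give

$$J_q(V+j)-J_q(V)=D_j(V)-D_j(V\cap q)\ge\pi_j\,\frac{F(V)-F(V\cap q)}{\pi(V)}\ge\pi_j\,\frac{J_q(V)}{\pi(V)}.$$

Thus $J_q(V+j)/\pi(V+j)\ge J_q(V)/\pi(V)$. □

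## Appendix B. Proof of Theorem 1

Throughout this appendix we use the weights $w$ in place of $\pi$. Lemma 4 below shows that $r^\star$ is a residual. At $V=\Theta$, some $x_k$ equals $s$, so $W(\Theta)=0$ and

$$r^\star(\Theta)=\frac{\gamma(m-s)(m+s+1)}{2m}=G(m,s).$$

Part (a) follows from Lemma 3. Part (b) follows from Lemmas 1 and 5.

**Lemma 4.** *The function $r^\star$ is a residual.*

*Proof.* If $V$ is pure and has weight $x$, then

$$W(V)=\frac{(s-x)(s+x+1)}2=\frac{s(s+1)-x(x+1)}2,$$

so $F^\star(V)=0$.

*A formula for the gain.* Fix $i\in V\cap\Theta^k$, and put

$$Y=\sum_{l\ne k}x_l,\qquad \alpha=\prod_{l\ne k}\Big(1-\frac{x_l}s\Big),\qquad \beta=\prod_{l\ne k}\Big(1-\frac{x_l}{s+3}\Big).$$

Then $W=\alpha(s-x_k)\,[\,s+2-\beta(s+3-x_k)/2\,]$. Hence $F^\star$ is quadratic in $x_k$, with

$$\frac{\partial F^\star}{\partial x_k}=\gamma\Big[x_k+\tfrac12+Y-\alpha\big((s+2)(1-\beta)+\beta(x_k+\tfrac12)\big)\Big].$$

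A difference quotient of a quadratic equals its derivative at the midpoint. Set $z=x_k-(w_i-1)/2$, which is at least $1$ because $x_k\ge w_i\ge1$. We obtain

$$g_i(V)=\gamma\,w_i\Big(1-\frac{w_i-1}{2X}\Big)(1-\alpha h),\qquad h=\frac{(s+2)(1-\beta)+\beta z}{z+Y}.\tag{5}$$

*Proof of (R2).* The first parenthesis in (5) is positive and nondecreasing in $V$, and $\alpha$ is nonnegative and nonincreasing. We show that $h$ is positive and nonincreasing.

Each $x_l$ lies in $\{0\}\cup[1,s]$, so

$$\frac1\beta=\prod_{l\ne k}\Big(1+\frac{x_l}{s+3-x_l}\Big)\ge1+\frac Y{s+2}.$$

Consequently,

$$h=\beta+\frac{(s+2)(1-\beta)-\beta Y}{z+Y}\ \ge\ \beta>0,\tag{6}$$

and $h$ is nonincreasing in $z$.

Next fix $l\ne k$, and let $\beta_0$ be the value of $\beta$ at $x_l=0$. As a function of $x_l$,

$$h=\frac{u+\sigma x_l}{d+x_l},\qquad \sigma=\beta_0\,\frac{s+2-z}{s+3},$$

where $u$ and $d>0$ do not depend on $x_l$. Applying (6) at $x_l=0$ gives $u/d\ge\beta_0\ge\sigma$. So $h$ is nonincreasing in $x_l$.

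Finally, $\alpha h=1$ when $Y=0$. Therefore $1-\alpha h$ is nonnegative and nondecreasing in $V$, and (R2) follows from (5).

*Mixed pairs.* Let $V=\{i,j\}$ be mixed, so that $r^\star(V)=g_i(V)$. By the monotonicity just proved, $\alpha h$ is at most its value when $z=1$ and the other group has weight $1$. There $\alpha=(s-1)/s$ and $h=(s+2)/(s+3)$, so

$$1-\alpha h\ge1-\frac{(s-1)(s+2)}{s(s+3)}=\frac1\gamma.$$

Since $X\ge w_i$, we also have $w_i\big(1-\frac{w_i-1}{2X}\big)\ge\frac{w_i+1}2\ge1$. Thus $r^\star(V)\ge1$. □

**Lemma 5.** *Under the uniform prior, every residual satisfies $r(\Theta)\ge G(M,s)$.*

*Proof.* All weights equal $1$, so $F(V)-F(V-i)=|V|\,g_i(V)$. Let $C$ be a largest group, and take any $j\notin C$. Start from $\{j\}$ and add the objects of $C$ one at a time. By (3), each has gain at least $1$, so

$$F(C+j)\ge\sum_{t=2}^{s+1}t=\frac{s(s+3)}2.$$

Since $F(C)=0$, this gives $g_j(C+j)\ge\gamma$. By (R2), $g_j(V)\ge\gamma$ for every $V\supseteq C+j$.

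Now start from $C$ and add the remaining objects one at a time. Then

$$M\,r(\Theta)=F(\Theta)\ge\gamma\sum_{t=s+1}^Mt=\frac{\gamma(M-s)(M+s+1)}2.\qquad\square$$

## Appendix C. Proof of Theorem 2

Part (a) follows from Lemmas 3 and 6, and part (b) from Lemmas 1 and 7. Let $t_0$ be the number of objects with $\pi_i\le\pi^\circ$.

The construction in Lemma 6 uses two known devices: raising very small probabilities to a floor [13], and multiplying the remaining utility by a measure of the remaining mass [14]. It also compresses large gaps between consecutive probabilities.

**Lemma 6.** *There is a residual with $r(\Theta)\le M^8e^{6\Lambda}$.*

*Proof.* Put $p_t=\max\{\pi_t,\pi^\circ/M\}$, and define

$$v_1=1,\qquad v_t=\min\Big\{v_{t-1}\frac{p_t}{p_{t-1}},\ \ v_1+\dots+v_{t-1}\Big\}.$$

The sequence $v_t$ is nondecreasing, and $v_t/p_t$ is nonincreasing. We first show that

$$\frac{\pi_i}{\pi(U+i)}\le\frac{2v_i}{v(U)}\qquad\text{for every mixed }U\text{ and }i\notin U.\tag{7}$$

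Let $b$ be the first index with $v_b/p_b=v_i/p_i$. Every $t\ge b$ has $v_t\le p_tv_i/p_i$. If $b>1$, the minimum defining $v_b$ is attained by its second term, so $v_1+\dots+v_{b-1}=v_b\le v_i$. Therefore

$$\frac{v(U)}{v_i}\le1+\frac{p(U)}{p_i}.$$

A mixed set contains an object of probability at least $\pi^\circ$. Hence $p(U)\le\pi(U)+\pi^\circ\le2\pi(U)$, and

$$\frac{\pi_i}{\pi_i+\pi(U)}\le\frac{2p_i}{p_i+p(U)}\le\frac{2v_i}{v(U)}.$$

This proves (7).

Let $\kappa(V)$ be the number of mixed pairs in $V$, and define

$$r(V)=\kappa(V)\,v(V)^3.$$

Condition (R1) is immediate. For (R2), take distinct $i,j\notin U$, and put

$$\delta=r(U+i+j)-r(U+i)-r(U+j)+r(U).$$

Expand $r(V)$ as a sum over a mixed pair and an ordered triple of objects in $V$. Then $\delta$ is the total of those terms of $r(U+i+j)$ that involve both $i$ and $j$. Keep only the terms whose pair lies in $U$ and whose triple consists of $i$, $j$ and an object of $U$. This gives

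$$\delta\ge6\,v_iv_j\,v(U)\kappa(U).$$

We have $g_i(U+i)=r(U+i)-r(U)+\pi_ir(U)/\pi(U+i)$. Together with $r(U+j)\ge r(U)$, this yields

$$g_i(U+i+j)-g_i(U+i)\ \ge\ \delta-\frac{\pi_i}{\pi(U+i)}\cdot\frac{\pi_j}{\pi(U+i+j)}\,r(U).$$

The subtracted term vanishes if $U$ is pure. If $U$ is mixed, it is at most $4v_iv_j\,v(U)\kappa(U)$ by (7). In both cases the difference is nonnegative, which proves (R2).

To bound $r(\Theta)$, note that $v_1+\dots+v_{t_0}\le Mp_{t_0}/p_1\le M^2$. For $t>t_0$, we have $p_t=\pi_t$, and the monotonicity of $v_t/p_t$ gives

$$\frac{v_t}{v_1+\dots+v_{t-1}}\le\min\Big\{1,\frac{\pi_t}{\pi_1+\dots+\pi_{t-1}}\Big\}\le\frac{2\pi_t}{\pi_1+\dots+\pi_t}.$$

Thus $v(\Theta)\le M^2e^{2\Lambda}$. Since $\kappa(\Theta)\le M^2$, the lemma follows. □

**Lemma 7.** *Every residual satisfies $2r(\Theta)\ge\max\{M-1,2^\Lambda\}$.*

*Proof.* List the objects in any order $i_1,\dots,i_M$. Put

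$$V_t=\{i_1,\dots,i_t\},\qquad X_t=\pi(V_t),\qquad d_t=g_{i_t}(V_t),\qquad A_t=d_1+\dots+d_t,$$

with $X_0=A_0=0$. Lemma 2 with $U=\emptyset$ gives

$$X_td_t\ge\pi_{i_t}A_{t-1}.\tag{8}$$

Hence $X_tA_t-X_{t-1}A_{t-1}=X_td_t+\pi_{i_t}A_{t-1}\le2X_td_t$. Summing over $t$ gives

$$A_M\le2F(\Theta)=2r(\Theta).$$

First choose an order whose first two objects lie in different groups. By (3), $d_t\ge1$ for every $t\ge2$, so $A_M\ge M-1$.

Next choose the order of increasing probability. The set $V_{t_0}$ is mixed, so

$$A_{t_0}\ge\sum_{t\le t_0}\frac{X_t}{X_{t_0}}d_t=r(V_{t_0})\ge1.$$

For $t>t_0$, inequality (8) gives $A_t\ge(1+\pi_t/X_t)A_{t-1}\ge2^{\pi_t/X_t}A_{t-1}$. Therefore $A_M\ge2^\Lambda$. □

## Appendix D. Proof of Theorem 3

Let $\phi$ be a query-free utility. Apply the proof of Lemma 1 to the set of point queries. It shows that

$$r(V)=\eta^{-1}\mathbb E[S-\phi(V,\theta)\mid\theta\in V]$$

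is a residual. Because $\phi$ does not depend on the query set, the greedy algorithm for any query set maximizes $J_q(V)/c(q)$, with $J_q$ as in (4). We give every object weight $1$.

Call a set *proportional of order $y\ge1$* if it contains $Ly$ objects of the larger group $\Theta^1$ and $y$ objects of $\Theta^2$. Build a binary tree of proportional sets, with root $\Theta$, as follows.

- A node $a$ whose set $\Theta_a$ has order less than $L$ is a leaf.
- Otherwise, among all splits of $\Theta_a$ into two proportional sets $q$ and $\Theta_a\setminus q$, choose one that maximizes $J_q(\Theta_a)$. Denote the chosen $q$ by $q_a$. The two parts are the children of $a$.

Lemma 8 below shows that at every internal node,

$$J_{q_a}(\Theta_a)\ge\Big(\frac34-\frac5{4L}\Big)F(\Theta_a)>0.\tag{9}$$

Put $\lambda=\frac34-\frac2L$. The query set consists of the sets $q_a$ and the label query $\Theta^1$. Give the $q_a$ costs in $[1,1+1/L]$ that increase strictly with the depth of $a$. Give the label query cost $1/\lambda\in[1,12]$. There are at most $n$ queries, and $c_{\rm avg}(T^*)\le1/\lambda$.

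Suppose that the greedy algorithm has reached an internal node $a$. We compare $q_a$ with every other query.

- If $b$ is outside the subtree of $a$, then $q_b$ is constant on $\Theta_a$ and has zero gain.
- If $b$ is a strict descendant of $a$, then $q_b$ splits $\Theta_a$ into two proportional sets. Its gain is at most that of $q_a$, and its cost is strictly greater.
- The label query has score $\lambda F(\Theta_a)$. By (9), the score of $q_a$ is strictly greater, because $\lambda(1+1/L)<\frac34-\frac5{4L}$.

Thus $q_a$ is the unique greedy choice, and the algorithm follows the constructed tree to a leaf. Each leaf has probability less than $L/n$. The expected depth of a binary tree is at least the entropy of its leaf distribution, so it is at least $\log_2(n/L)$. Every query costs at least $1$, and therefore

$$c_{\rm avg}(\widehat T)\ge\log_2(n/L)\ge\lambda\log_2(n/L)\,c_{\rm avg}(T^*).$$

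The last statement of the theorem follows from $\log_2(n/L)=\log_2M-\log_2(L(L+1))$.

**Lemma 8.** *Let $r$ be a residual, and let $V$ be proportional of order $y\ge L\ge3$. Then $V$ has a split into two proportional sets $q$ and $V\setminus q$ with $J_q(V)\ge(\frac34-\frac5{4L})F(V)$.*

*Proof.* Order $V\cap\Theta^1$ and $V\cap\Theta^2$ independently and uniformly at random. Let $V_{u,v}$ consist of the first $u$ objects of the former and the first $v$ of the latter. Put $\bar F(u,v)=\mathbb E\,F(V_{u,v})$.

Let $i$ be the first object of $V\cap\Theta^1$. For $u\ge1$, the set $V_{u,v}-i$ has the same distribution as $V_{u-1,v}$. Hence

$$\bar F(u,v)-\bar F(u-1,v)=(u+v)\,\mathbb E\,g_i(V_{u,v}).$$

By (R2), the expectation on the right is nondecreasing in $u$. Also $\bar F(0,v)=0$, and $\sum_{t\le u}(t+v)=u(u+2v+1)/2$. A weighted average of the first $u$ terms of a nondecreasing sequence is nondecreasing in $u$. Therefore

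$$\frac{\bar F(u,v)}{u(u+2v+1)}\ \text{ is nondecreasing in }u.$$

By symmetry, $\bar F(u,v)/(v(v+2u+1))$ is nondecreasing in $v$. Since $\bar F\ge0$, so is $\bar F(u,v)/v$.

For $1\le y'\le y$, these two facts give

$$\bar F(Ly',y')\le\frac{y'}y\cdot\frac{Ly'+2y'+1}{Ly+2y'+1}\,\bar F(Ly,y')\le\Big(1+\frac3L\Big)\Big(\frac{y'}y\Big)^3F(V).$$

Now take $y'=\lfloor y/2\rfloor$, $\rho=y'/y$ and $q=V_{Ly',y'}$. Both $q$ and $V\setminus q$ are uniformly distributed among the proportional subsets of $V$ of their respective orders. Moreover,

$$\rho^3+(1-\rho)^3=\frac14+3\Big(\rho-\frac12\Big)^2\le\frac14\Big(1+\frac3{y^2}\Big)\le\frac14\Big(1+\frac1L\Big).$$

Therefore

$$\mathbb E\,[F(q)+F(V\setminus q)]\le\frac14\Big(1+\frac3L\Big)\Big(1+\frac1L\Big)F(V)\le\Big(\frac14+\frac5{4L}\Big)F(V).$$

Some outcome is no larger than this expectation, and it gives the required split. □
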